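\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Nor}{\mathcal N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Quasi-polynomial gradient-free sampling, from one draw, of posteriors close in total variation to a smooth log-Sobolev density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for Markov chain Monte Carlo usually require a smooth log-density, or one that differs from a smooth function by a uniformly bounded amount. A posterior computed by a black-box solver need not be of this kind: it can be rough everywhere and, without warning, arbitrarily wrong in places. We show that accuracy on average is enough. Let $\nu$ be an unknown density on $\R^d$ with a Lipschitz score and a log-Sobolev inequality, and let $\kappa$ be the product of the two constants. Suppose that the relative error of the black box, truncated at one, has mean at most $\varepsilon$ under $\nu$. This covers every density within total variation $\varepsilon/2$ of $\nu$. We construct a sampler that turns one draw from $\nu$ into an independent draw, with total variation error $\kappa\varepsilon\,\mathrm{polylog}(d/\varepsilon)$, using $\exp\{O(\log^3(d/\varepsilon))\}$ function values. The tolerated error thus depends only logarithmically on the dimension. The role of $\kappa\varepsilon$ is sharp up to polylogarithmic factors: for $8\log(2/\varepsilon)\le D^2\le d$ there are examples with $\kappa\varepsilon=O(D^2\log(D/\varepsilon))$ on which constant accuracy needs $e^{\Omega(D^2)}$ evaluations. The main tool is a local decoder for vector-valued Lipschitz maps of Gaussian noise, with polynomial cost and dimension-free error. The results are theoretical, and they do not cover fixed $\varepsilon$ as $d\to\infty$.
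\end{abstract}

\noindent\textbf{Keywords:} gradient-free sampling, Bayesian inverse problems, robustness, proximal sampler, self-correction, query complexity

\section{Introduction}

In a Bayesian inverse problem the posterior density is known through a computer code, which solves a forward model and returns a likelihood value (Stuart 2010). Derivatives are often unavailable and the values are imperfect. Adaptive discretisation makes them rough, and for some inputs the solver fails, with or without a warning. The theory of Markov chain Monte Carlo (MCMC) concerns a more regular object, typically a density with a Lipschitz score and good isoperimetry. For such densities there are polynomial bounds for random-walk Metropolis (Andrieu et al.\ 2024) and for the proximal sampler (Lee et al.\ 2021; Chen et al.\ 2022). With exact gradients, even subpolynomially many queries can suffice (OpenAI 2026; Guo et al.\ 2026). Without isoperimetry, exponentially many can be necessary (He and Zhang 2025).

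It therefore matters in which sense the computed posterior has to be close to a regular one. The classical answer is the supremum norm of the log-density (Holley and Stroock 1987; Applegate and Kannan 1991; Belloni et al.\ 2015; Plech\'a\v c and Simpson 2020). Random errors in the queries can also be handled (Chen et al.\ 2026). Reverse diffusions tolerate score errors that are small in mean square, provided that scores are supplied at all noise levels (Chen et al.\ 2023), while Langevin dynamics can fail under such errors (Cao et al.\ 2026). Our starting point is the NQU sampler of Wang et al.\ (2026), a gradient-free method for posteriors that are nearly Gaussian outside a few directions. Its structural assumption is meant to hold only approximately and only on the posterior scale. Its mixing theory covers exact structure and bounded deviations, and unbounded deviations are left open. We ask whether any gradient-free method can sample when regularity holds only approximately and only where most of the mass is.

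There are three obstacles. First, a set of small mass can cut the space in two, and local proposals may then need a time exponential in a power of $d$ to cross it (Section~\ref{sec:examples}). Second, wrong values are not flagged, and they may come from a different smooth function. Third, smooth densities form an infinite-dimensional class, so there is no global parametric model to fit and to use as a proposal.

In this paper we show that these obstacles can be overcome at quasi-polynomial cost. Suppose that the black box has average error $\varepsilon$ relative to an unknown smooth log-Sobolev density with condition number $\kappa$. From one draw, our sampler produces an independent draw with error $\kappa\varepsilon\,\mathrm{polylog}(d/\varepsilon)$ (Theorem~\ref{thm:main}). To our knowledge, no earlier method of quasi-polynomial cost tolerates arbitrary errors of mass $1/\mathrm{polylog}(d)$, even over strongly log-concave densities with $\kappa=2$. A lower bound shows that the problem can become intractable once $\kappa\varepsilon$ is more than polylogarithmic (Theorem~\ref{thm:lower}).

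The sampler simulates a reverse diffusion. The drift of this diffusion is a Lipschitz function of the driving Gaussian noise, and we show that such functions can be self-corrected in the sense of Blum et al.\ (1993). Local Lipschitz filters are known for real-valued functions (Jha and Raskhodnikova 2013; Lange et al.\ 2023, 2026). Here the values are vectors, which vary by order $\sqrt d$ and must be recovered with dimension-free error. Our decoder modifies the noise online, as in computational concentration of measure (Etesami et al.\ 2020), but it has no membership oracle for the set on which the values are right. It chooses the directions to modify from an averaged Gram matrix of Jacobians, as active and likelihood-informed subspaces do (Constantine et al.\ 2014; Cui et al.\ 2014). Recursive score estimation at quasi-polynomial cost was used by Huang et al.\ (2024) for exact oracles and targets that are smooth at all noise levels, and repeated restoration by majority goes back to von Neumann (1956). The main difficulty in our recursion is to keep the mass of the failures from growing by a constant factor at every level.

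\section{The sampler}

\subsection{Setting and assumptions}

A \emph{call} returns $f(x)\in[0,\infty)$ for a fixed measurable function $f$ on $\R^d$. In a whitened inverse problem, $f(x)=\exp\{-|x|^2/2-\Phi(x)\}$, where $\Phi$ is the computed negative log-likelihood. We assume that some probability density $\nu=e^{-V}$ has the following properties.
\begin{description}
\item[A1 (smoothness)] $\nabla V$ is $\beta$-Lipschitz.
\item[A2 (log-Sobolev inequality)] $\KL(\mu\|\nu)\le\frac{\kappa}{2\beta}\int|\nabla\log(\mu/\nu)|^2\,d\mu$ for all smooth densities $\mu$.
\item[A3 (accuracy on average)] $\E_\nu\min\{|f/(Z_f\nu)-1|,1\}\le\varepsilon$ for some constant $Z_f>0$.
\end{description}
A3 holds if $f$ is proportional to a density within total variation $\varepsilon/2$ of $\nu$. It also holds if $\log f+V$ is within $\varepsilon/4$ of a constant outside a set of $\nu$-measure $\varepsilon/2$. In that case $f$ need not even be integrable.

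The sampler is given $d,\beta,\kappa$, the number $\varepsilon\in(0,1)$ and one starting point. It knows nothing else about $\nu$ or $Z_f$. A starting point is needed because $f$ may vanish outside a ball with unknown centre. The error of a Markov kernel $P$ is
\[
\err(P)=\int\TV\big(P(x,\cdot),\nu\big)\,\nu(dx).
\]
This is the distance between $\nu\otimes\nu$ and the joint law of a start drawn from $\nu$ and the output.

We rescale so that $\beta=1$, and we take $Z_f=1$ in the analysis. The letters $C,c$ denote positive absolute constants. With $L=\log(8d/\varepsilon)$, the parameters are
\[
k=\lceil5L\rceil,\quad \alpha=L^{-3},\quad u=L^{-5},\quad u_0=L^{-6},\quad \omega=e^{-3L},\quad \omega_0=e^{-20L}.
\]
Let $h,s_0,\eta$ be the largest powers of two not exceeding $L^{-13},e^{-2L},e^{-8L}$, respectively. We may assume that
\begin{equation}\label{eq:wlog}
L\text{ exceeds a large absolute constant and }\varepsilon\le L^{-27},
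\end{equation}
since otherwise Theorem~\ref{thm:main} is trivial. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $L\to\infty$ and are uniform in everything else.

We use two standard estimators. The \emph{majority point} of a finite list of vectors is the member that is the centre of the smallest ball containing more than half of the list. If more than half of the list lies within $\varrho$ of a point, the majority point lies within $3\varrho$ of it. The \emph{robust mean} takes samples from a law within total variation $\delta\le c$ of a law with covariance $\preceq\sigma^2I$. It returns the mean of the latter within $C\sigma\sqrt\delta$ with probability $9/10$, using $\mathrm{poly}(d/\delta)$ samples (Diakonikolas et al.\ 2017). We always take $\delta=L^{-13}$, and reduce the failure probability to $\omega_0$ by taking the majority point of $O(L)$ repetitions.

\subsection{Descents}

Let $X\sim\nu$ and $Y_t=X+B_t$, where $B$ is an independent Brownian motion, and let $\varphi_t$ be the density of $\Nor(0,tI)$. We call $(t,y)$ a \emph{window}. Let $\nu_{t,y}$ be the law of $X$ given $Y_t=y$, let $m_t(y)$ be its mean, and let
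\[
v_t(y)=\frac{m_t(y)-y}{t}=\nabla\log(\nu*\varphi_t)(y).
\]
The proximal sampler $P_h$ moves from $x$ to $y=x+\sqrt h\,\zeta$ and then to a draw from $\nu_{h,y}$. Throughout, $\zeta$ and $\xi$ denote independent standard Gaussian noise.

Noise levels $t$ are multiples of $\eta$. A \emph{descent} from the window $(s,y)$ with noise $\xi=(\xi_t)_{0<t\le s}$ and drifts $b_t$ is the path
\[
y_s=y,\qquad y_{t-\eta}=y_t+\eta b_t+\sqrt\eta\,\xi_t .
\]
The drift $b_t$ may depend on $\xi_{>t}$ and on independent auxiliary randomness. The \emph{exact} descent has $b_t=v_t(y_t)$. We write $a_t(y,\xi)$ for its drifts and $T(y,\xi)$ for its endpoint $y_0$. An estimate of a drift at time $t$ has \emph{accuracy} $w$ if its error is at most $w/\sqrt t$.

The black box is used only in the following \emph{correction}. A descent has weight
\[
\mathcal W=f(y_0)\prod_{0<t\le s}\frac{\varphi_\eta(y_t-y_{t-\eta})}{\varphi_\eta(\sqrt\eta\,\xi_t)} .
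\]
Compute the median $M$ of the weights of $O(L)$ independent descents. Then run up to $O(L)$ further descents, accept each with probability $\min\{1,\mathcal W/(64M)\}$, and return the first accepted endpoint. Whenever an operation is undefined, here or below, its output is zero.

\subsection{Decoding}\label{sec:decode}

Let $G$ be a randomised map from $\R^n$ to the unit ball of a separable Hilbert space, and suppose that inner products of its outputs can be computed. Write $g(z)=\E G(z)$ and $g_\Sigma=g*\Nor(0,\Sigma)$. Given $\tau\in(0,1)$ and $R\ge1$, put $\lambda=c_1\tau^2/R$ for a small constant $c_1$, $\sigma^2=1/(2n)$ and $t_1=1-\sigma^2$. Define
\begin{align}
H(t,w,\Sigma)&=\E\big[Dg_\Sigma(w+\gamma_0)^*Dg_\Sigma(w+\gamma_0)\big]\notag\\
&=\E\big[\langle G(w+\gamma_0+\gamma),G(w+\gamma_0+\gamma')\rangle\,\Sigma^{-1}\gamma\gamma'^{\top}\Sigma^{-1}\big],\label{eq:H}
\end{align}
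where $\gamma_0\sim\Nor(0,(t_1-t)I)$, $\gamma,\gamma'\sim\Nor(0,\Sigma)$ and the two evaluations of $G$ are independent.

To \emph{localise} $G$ at $z$, draw a Brownian path $W$ conditioned on $W_1=z$, and divide $[0,t_1]$ into $\mathrm{poly}(n,R,1/\tau)$ equal intervals. At the start of each interval, compute a symmetric Monte Carlo estimate $\hat H$ of $H(t,w_t,\Sigma_t)$ from \eqref{eq:H}. Let $\Pi$ be the projection onto the eigenvectors of $\hat H$ with eigenvalues above $2\lambda$, and evolve
\[
dw_t=(I-\Pi)\,dW_t,\qquad d\Sigma_t=\Pi\,dt,\qquad w_0=0,\quad\Sigma_0=\sigma^2I .
\]
The output is $(w,\Sigma)=(w_{t_1},\Sigma_{t_1})$. Thus $w$ follows $z$, except in directions in which $G$ varies quickly, and those directions are averaged out.

Now let $G$ take values in $\R^d\cup\{\bot\}$, where $\bot$ means no answer, and fix a \emph{tolerance} $\varrho$. Let
\[
K(b,b')=\exp\big\{-|b-b'|^2/(2(100\varrho)^2)\big\}=\langle\psi(b),\psi(b')\rangle,\qquad K(\bot,\cdot)=0,
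\]
where $\psi$ is the feature map of this Gaussian kernel. Replace an output $b$ by $(\psi(b),1)/\sqrt2$ and $\bot$ by $0$. Localise at $z$ with $\tau=\alpha/1000$ and $R=21L$, and evaluate $G$ at $\mathrm{poly}(L)$ independent points from $\Nor(w,\Sigma)$. The \emph{decoding} of $G$ at $z$ is the majority point of the outputs other than $\bot$. We say that $G$ \emph{matches} a vector $b$ at $z$ if the average of $K(\cdot,b)$ over all the outputs is at least $0.95$.

\subsection{The recursion}\label{sec:recursion}

For $s=s_0,2s_0,\dots,h$ we construct a randomised routine $A_s$. Given a \emph{seed} $x$ and a time $t$, it maps $(\zeta,\xi_{>t})$ to an estimate of $a_t(x+\sqrt s\,\zeta,\xi)$. We write $A_s^{x,t}$ for this map and set $A_{s_0}=0$. The routine $A_{2s}$ is built from $A_s$ in three steps.

Step~1 (testing and refining) takes a seed $x$ and a point $y$, and puts $\zeta=(y-x)/\sqrt s$. Given noise $\xi$ and reference drifts $(b_t)$, the seed \emph{passes the test at $y$} if, for every $t$, $A_s^{x,t}$ matches $b_t$ at $(\zeta,\xi_{>t})$ with tolerance $u/\sqrt t$. The \emph{decoded descent} from $y$ uses as drifts the decodings of $A_s^{x,t}$ with tolerance $200u/\sqrt t$. To compute the \emph{refined drift} at time $t$, run the decoded descent down to $y_t$, and draw samples by applying the correction to its independent continuations. Return $(\hat m-y_t)/t$, where $\hat m$ is the robust mean of these samples.

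Step~2 (Gibbs sampling in a window) takes a window $(t,y)$ with $s\le t\le2s$ and a seed $x$. With $\vartheta=1-s/t$, the Gibbs sampler for $(X,Y_s)$ given $Y_t=y$ is
\begin{equation}\label{eq:gibbs}
X^0=x,\qquad Y^i=y+\vartheta(X^{i-1}-y)+\sqrt{s\vartheta}\,\zeta^i,\qquad X^i\sim\nu_{s,Y^i}.
\end{equation}
The \emph{exact chain} uses $X^i=T(Y^i,\xi^i)$ in the last update. For $i=1,\dots,k$ we construct estimates $b^i_r$ of its drifts $a_r(Y^i,\xi^i)$, as functions of all the noise on which these drifts depend. Using the estimates in the descents gives the \emph{simulated chain} $(\hat Y^i,\hat X^i)$. The estimate $b^i_r$ is the decoding, with tolerance $2u_0/\sqrt r$, of the following map $G^i_r$ of the noise.
\begin{enumerate}
\item Run the simulated chain up to $\hat Y^i$.
\item If $i\ge2$, test the seed $\hat X^{i-1}$ at $\hat Y^{i-1}$. As reference drifts use $b^{i-1}$, recomputed with fresh noise in place of $\xi^{i-1}$. Return $\bot$ if the test fails.
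\item Return the refined drift at time $r$ for the seed $\hat X^{i-1}$, the point $\hat Y^i$ and the noise $\xi^i$.
\end{enumerate}
The probability $p_i$ that $G^i_r\ne\bot$ does not depend on $r$. Step~2 estimates each $p_i$ within $\alpha/4$, with failure probability $\omega_0$, and \emph{aborts} if an estimate is below $\alpha/2$. Otherwise it returns the procedure $\mathcal R$ that maps the noise to $(\hat X^{k-1},b^k)$.

Step~3 (following the windows) takes $x$ and $(\zeta,\xi)$. It sets $y_{2s}=x+\sqrt{2s}\,\zeta$ and obtains $\mathcal R$ from Step~2 for the window $(2s,y_{2s})$ and the seed $x$, aborting if Step~2 does. For $t=2s,\dots,s+\eta$ it then does the following.
\begin{enumerate}
\item Let $\hat m$ be the robust mean of the first output of $\mathcal R$. Set $b_t=(\hat m-y_t)/t$ and $y_{t-\eta}=y_t+\eta b_t+\sqrt\eta\,\xi_t$.
\item Repeat $n_1=\lceil L^{10}\rceil$ times with fresh noise. Use the outputs of $\mathcal R$ to make the $k$th Gibbs step, which gives a pair $(\hat Y,\hat X)$. Test $\hat X$ at $\hat Y$, using the drifts of $\mathcal R$ recomputed with fresh $\xi^k$. If it passes, run Step~2 for $(t-\eta,y_{t-\eta})$ and the seed $\hat X$.
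\item Abort if fewer than $\alpha n_1$ procedures have been returned. Otherwise replace $\mathcal R$ by the procedure that runs all of them on the same noise and takes the majority point of each output separately.
\end{enumerate}
At $t=s$ we have $\vartheta=0$, and the remaining drifts $b_t$, $t\le s$, are those of $\mathcal R$ with $\xi^k=\xi_{\le s}$. Let $G_t(\zeta,\xi_{>t})$ be $b_t$, or $\bot$ if Step~3 aborts before computing it. Then $A_{2s}^{x,t}$ is the decoding of $G_t$ with tolerance $u/(600\sqrt t)$.

Finally, the kernel $\tilde P$ draws $y=x+\sqrt h\,\zeta$ and applies the correction to the decoded descents from $(h,y)$ with seed $x$. The sampler iterates $\tilde P$.

\section{Theory}

\subsection{Decodability}

Localisation makes the local agreement of $G$ with any Lipschitz map nearly equal to its global agreement, although the algorithm does not know that map.

\begin{proposition}\label{prop:local}
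Localisation uses $\mathrm{poly}(n,R,1/\tau)$ evaluations of $G$. Let $Z\sim\Nor(0,I_n)$ and let $(w,\Sigma)$ be the output at $Z$. For every map $F$ from $\R^n$ to the unit ball with Lipschitz constant $\ell\le c\tau^2/\sqrt R$,
\[
\Pr\Big(\big|\langle g_\Sigma(w),F(Z)\rangle-\E\langle g(Z),F(Z)\rangle\big|>\tau\Big)\le e^{-R}.
\]
\end{proposition}

\begin{proposition}\label{prop:decode}
Let $a:\R^n\to\R^d$ have Lipschitz constant at most $c\alpha^2\varrho/\sqrt L$, and let $Z\sim\Nor(0,I_n)$. Regard $\bot$ as infinitely far from every vector. Outside an event of probability $\omega_0$, the following hold at $Z$ with tolerance $\varrho$.
\begin{enumerate}
\item[(i)] If $\Pr(G(Z)\ne\bot)\ge\alpha/4$ and $\Pr(|G(Z)-a(Z)|\le\varrho\mid G(Z)\ne\bot)\ge0.9$, the decoding is within $600\varrho$ of $a(Z)$.
\item[(ii)] If $\Pr(|G(Z)-a(Z)|\le\varrho)\ge0.99$, then $G$ matches every $b$ within $\varrho$ of $a(Z)$. If $\Pr(|G(Z)-a(Z)|\le200\varrho)<0.9$, it matches no such $b$.
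\end{enumerate}
\end{proposition}

The proofs are in Appendices~\ref{app:local} and~\ref{app:decode}. Part~(i) repairs missing and wrong values. Part~(ii) shows that one reliable value at a random point is enough to check an untrusted routine globally.

\subsection{Error and cost}

Call a seed $x$ \emph{good} at level $s$ if, for every $t$, $A_s^{x,t}$ has accuracy $u$ with probability at least $0.99$. Call it \emph{bad} otherwise, and let $q_s$ be the $\nu$-mass of the bad seeds.

\begin{proposition}\label{prop:mass}
Under A1, A3 and \eqref{eq:wlog}, we have $q_{s_0}\le200\varepsilon$ and, for every level $s<h$,
\[
q_{2s}\le(1+CL^{-2})\,q_s+C\varepsilon L^{25}.
\]
\end{proposition}

The proof is in Appendices~\ref{app:descent}--\ref{app:mass}. There are of order $L$ levels, so the first factor has to be close to one. The test turns the failures of the previous level into missing values. The decoder repairs these unless almost all nearby seeds are bad, and positivity of the Gibbs sampler shows that few good seeds are surrounded in this way. Refinement restores the accuracy that decoding loses.

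\begin{theorem}\label{thm:main}
Let $L=\log(8d/\varepsilon)$.
\begin{enumerate}
\item[(i)] Under A1 and A3 there are a step size $h\ge L^{-C}/\beta$ and a kernel $\tilde P$, simulated with at most $\exp(CL^3)$ calls, such that
\[
\int\TV\big(\tilde P(x,\cdot),P_h(x,\cdot)\big)\,\nu(dx)\le\varepsilon L^C .
\]
\item[(ii)] Under A1--A3 there is a kernel $P$, simulated with at most $\exp(CL^3)$ calls, such that
\[
\err(P)\le\kappa\varepsilon L^C .
\]
\end{enumerate}
The algorithms use only $d,\beta,\varepsilon$, the starting point, values of $f$ and, in (ii), $\kappa$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. If $f$ is proportional to a density $\pi$ within total variation $\varepsilon/2$ of $\nu$, then (ii) also holds with $\pi$ in place of $\nu$, at an extra error of $\varepsilon$. No regularity or connectedness of $\pi$ is required. If the start has density at most $M\nu$, the error is multiplied by at most $M$.

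\subsection{A lower bound}

\begin{theorem}\label{thm:lower}
Let $\varepsilon\le1/10$ and $8\log(2/\varepsilon)\le D^2\le d$. There is a family of pairs $(f,\nu)$ satisfying A1--A3 with common constants, with $\|f-\nu\|_1\le\varepsilon$ and $\kappa\varepsilon\le CD^2\log(D/\varepsilon)$, such that every algorithm making at most $e^{D^2/72}/10-1$ calls has $\err\ge1/8$ on some member.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. If $L^4\le d$, we can take $D^2=L^4$. Then $\kappa\varepsilon\le CL^5$, and constant accuracy needs $\exp(cL^4)$ calls. Thus the value of $\kappa\varepsilon$ up to which $\exp(CL^3)$ calls suffice is determined up to powers of $L$.

\section{Examples}\label{sec:examples}

Let the prior be $\Nor(0,I_d)$ and let the ideal negative log-likelihood be $\Phi_1+\Phi_2$. Suppose that $\Phi_1$ is convex, $\Phi_2$ is bounded and both have Hessians of norm at most $M$. The Bakry--\'Emery and Holley--Stroock criteria give A1 and A2 with
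\[
\kappa\le(1+2M)\,e^{\sup\Phi_2-\inf\Phi_2},
\]
which does not depend on $d$. A quadratic $\Phi_1$ together with a $\Phi_2$ that depends on a few hidden directions gives a posterior of NQU type. Theorem~\ref{thm:main} allows $\Phi_1$ to be non-quadratic in every direction. It also allows the computed likelihood to deviate in any way compatible with A3.

For comparison, let $d\ge2$, $\varepsilon\le1/2$, $\nu=\varphi_1$ and $f=\nu\,\mathbf 1\{|x_1|>\varepsilon\}$. Then A3 holds and $\kappa=1$. Consider random-walk Metropolis for $f$ with proposal variance $t$. By $\min\{a,b\}\le\sqrt{ab}$, its stationary probability of crossing the slab in one step is at most
\[
C(1+t/4)^{-(d-1)/2}\,e^{-2\varepsilon^2/t}\le Ce^{-c\varepsilon\sqrt d}\qquad\text{for every }t.
\]
Take $\varepsilon=(\log d)^{-A}$ with $A$ a large constant. The random walk then needs $\exp(d^{1/2-o(1)})$ steps, whereas the error in Theorem~\ref{thm:main} tends to zero.

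\section{Conclusion}

From one draw, a smooth log-Sobolev density can be sampled with quasi-polynomially many values of a black box that is accurate only on average. The error is $\kappa\varepsilon$ up to logarithmic factors, and it does not depend on the size or location of the wrong values.

The result has several limitations. The sampler is not practical, and we have not optimised the powers of $L$. Unlike a Metropolis kernel, it does not leave the computed posterior exactly invariant. The bound is informative only when $\kappa\varepsilon\le1/\mathrm{polylog}(d/\varepsilon)$. The densities in Theorem~\ref{thm:lower} are not log-concave, so a better dependence on $\kappa$ may be possible under log-concavity.

Two questions remain open: whether a polynomial number of calls suffices, and whether a fixed $\varepsilon$ can be tolerated as $d\to\infty$.

\appendix
\section{Proofs}

We repeatedly use the following inequality. A continuous martingale that starts at zero and has quadratic variation at most $v$ reaches modulus $x$ with probability at most $2e^{-x^2/(2v)}$.

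\subsection{Proof of Proposition~\ref{prop:local}}\label{app:local}

Since $Z$ is Gaussian, $W$ is a Brownian motion. We always have $\sigma^2I\preceq\Sigma_t\preceq I$, so the $j$th derivative of $g_{\Sigma_t}$ has operator norm at most $C_j\sigma^{-j}$. By the heat equation, $H$ is therefore Lipschitz in $(t,w,\Sigma)$ with constant $\mathrm{poly}(n)$. The matrix sampled in \eqref{eq:H} has subexponential entries with parameter $\mathrm{poly}(n)$. Bernstein's inequality and the Brownian maximal inequality show that, with $\mathrm{poly}(n,R,1/\tau)$ intervals and samples,
\[
\|\hat H-H(t,w_t,\Sigma_t)\|\le\lambda\quad\text{for all }t,
\]
except with probability $e^{-R}/4$. We stop all processes at the first violation. Until then,
\begin{equation}\label{eq:spec}
\tr(\Pi H)\ge\lambda\tr\Pi,\qquad(I-\Pi)H(I-\Pi)\preceq3\lambda I .
\end{equation}

For bounded maps $p,q$, let $J_{p,q}(t,w,\Sigma)=\E\langle p_\Sigma,q_\Sigma\rangle(w+\gamma_0)$. Write $\Delta_\Pi=\tr(\Pi\nabla^2)$. In It\^o's formula for $J_{p,q}(t,w_t,\Sigma_t)$, the three arguments contribute the drifts
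\[
-\tfrac12\E\,\Delta\langle p_\Sigma,q_\Sigma\rangle,\qquad
\tfrac12\E\,\Delta_{I-\Pi}\langle p_\Sigma,q_\Sigma\rangle,\qquad
\tfrac12\E\big[\langle\Delta_\Pi p_\Sigma,q_\Sigma\rangle+\langle p_\Sigma,\Delta_\Pi q_\Sigma\rangle\big].
\]
Adding them gives
\begin{equation}\label{eq:ito}
dJ_{p,q}=-\E\tr\big(\Pi\,Dp_\Sigma^*Dq_\Sigma\big)\,dt+\big\langle(I-\Pi)\nabla_wJ_{p,q},dW_t\big\rangle .
\end{equation}
By \eqref{eq:spec} and Cauchy--Schwarz, the last integrand has norm at most $2\sqrt{3\lambda}$ for $J_{g,g}$ and at most $\sqrt{3\lambda}+\ell$ for $J_{g,F}$. Take $c_1$ small, and then $c$ small. Both martingale terms then stay below $\tau/4$ in modulus, except with probability $e^{-R}/4$. Since $0\le J_{g,g}\le1$, we obtain from \eqref{eq:ito} and \eqref{eq:spec} that
\[
\int\tr(\Pi H)\,dt\le2,\qquad\int\tr\Pi\,dt\le2/\lambda .
\]
The total drift of $J_{g,F}$ is therefore at most
\[
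\ell\int\{\tr(\Pi H)\tr\Pi\}^{1/2}\,dt\le2\ell/\sqrt\lambda .
\]

Put $\Pi=I$ on $(t_1,1]$ and $N_t=\int_0^t\Pi\,dW$, so that $N_1=Z-w$. We have $d|N|^2=2\langle N,\Pi\,dW\rangle+\tr\Pi\,dt$, and the last term integrates to at most $3/\lambda$ on the event above. Until $|N|^2$ reaches $6/\lambda$, the martingale term has quadratic variation at most $24/\lambda$. Hence $|Z-w|^2\le6/\lambda$, except with probability $2e^{-3/(16\lambda)}\le e^{-R}/4$.

The initial value of $J_{g,F}$ is within $\ell\sqrt{2n\sigma^2}=\ell$ of $\E\langle g(Z),F(Z)\rangle$. Its final value is $\langle g_\Sigma(w),F_\Sigma(w)\rangle$, and
\[
|F_\Sigma(w)-F(Z)|\le\ell\big(\sqrt{\tr\Sigma}+|Z-w|\big)\le C\ell/\sqrt\lambda .
\]
The total error is at most $\tau/4+C\ell/\sqrt\lambda\le\tau$. \qed

\subsection{Proof of Proposition~\ref{prop:decode}}\label{app:decode}

The map $\psi$ is $1/(100\varrho)$-Lipschitz. Let $p=\Pr(G(Z)\ne\bot)$ and $S=\E K(G(Z),a(Z))$. Let $p'$ and $S'$ be the means of $\mathbf 1\{G\ne\bot\}$ and $K(G,a(Z))$ when $G$ is evaluated at a point from $\Nor(w,\Sigma)$, given $(Z,w,\Sigma)$. Apply Proposition~\ref{prop:local} to $F=(0,1)$ and to $F=(\psi\circ a,0)$. Except with probability $2e^{-21L}$, both $|p'-p|$ and $|S'-S|$ are at most $\alpha/700$. By Hoeffding's inequality, the two sample averages are within $\alpha/1000$ of $p'$ and $S'$, except with probability $\omega_0/2$.

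(i) Here $p\ge\alpha/4$ and $S\ge0.899p$. The sample average of $\mathbf 1\{G\ne\bot\}(1-K)$ is thus at most $0.13p$, and that of $\mathbf 1\{G\ne\bot\}$ is at least $0.99p$. Beyond distance $200\varrho$ we have $1-K>0.86$. So more than half of the answers lie within $200\varrho$ of $a(Z)$, and the majority point lies within $600\varrho$.

(ii) Replacing $a(Z)$ by $b$ changes every kernel value by at most $0.01$. In the first case $S\ge0.989$, and in the second $S\le0.9+0.1e^{-2}<0.92$. The sample average is therefore above $0.95$ in the first case and below it in the second. \qed

\subsection{Descents and the correction}\label{app:descent}

For $t\le1/4$, A1 makes $\nu_{t,y}$ strongly log-concave with parameter $1/(2t)$. The Brascamp--Lieb and Cram\'er--Rao inequalities place its covariance between $\frac t{1+t}I$ and $\frac t{1-t}I$. Since $Dv_t=t^{-2}(\mathrm{Cov}\,\nu_{t,y}-tI)$, the map $v_t$ is $2$-Lipschitz. By Gronwall's inequality, two exact descents from level $s\le1/8$ satisfy
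\begin{equation}\label{eq:lip}
|y_t-y_t'|\le\tfrac43\big(|y-y'|+\sqrt s\,|\xi-\xi'|\big).
\end{equation}
The exact chain therefore contracts by $2/3$ per step. Its drifts, and the drifts $a_t(x+\sqrt s\,\zeta,\xi)$, are $C\sqrt s$-Lipschitz functions of the noise. All tolerances used at level $s$ are at least $u_0/\sqrt{2s}$, and $s\le L^{-13}=o(\alpha^2u_0/\sqrt L)$. So the Lipschitz hypothesis of Proposition~\ref{prop:decode} holds in every application below. A descent has at most $e^{8L}$ steps, and $e^{8L}\omega_0=\omega^4$.

\begin{lemma}\label{lem:descent}
Let $\hat y$ be a descent from $(s,y)$, $s\le h$, with drifts $b_t$. Let $(y_t)$ be the exact descent with the same noise, and let $w=O(u)$.
\begin{enumerate}
\item[(i)] Suppose that all $b_t$ with $t>t_0$ have accuracy $w$ as estimates of $a_t(y,\xi)$, or that all have accuracy $w$ as estimates of $v_t(\hat y_t)$. Then they have accuracy $2w$ in both senses, and $|\hat y_t-y_t|\le3w\sqrt s$ for $t\ge t_0$.
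\item[(ii)] Suppose that this holds with $t_0=0$ and probability at least $1-p$. Let $\mathbb Q$ be the joint law of $\hat y$ and the auxiliary randomness. Let $\mathbb P$ be the product of the law of $(Y_t)_{t\le s}$ given $Y_s=y$ with the law of that randomness. Then $\TV(\mathbb P,\mathbb Q)\le p+\omega+Cw\sqrt L$. Moreover, on every event, $\mathbb P\le2\mathbb Q+C(p+\omega)$ and $\mathbb Q\le2\mathbb P+C(p+\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Gronwall's inequality and $\sum_t\eta/\sqrt t\le2\sqrt s$ bound $|\hat y_t-y_t|$. It follows that $|a_t-v_t(\hat y_t)|\le6w\sqrt s\le w/\sqrt t$.

(ii) Given $Y_t=z$, the density of $Y_{t-\eta}$ is proportional to $(\nu*\varphi_{t-\eta})\,\varphi_\eta(\cdot-z)$. Its covariance is at most $2\eta I$, and the mean of $v_{t-\eta}$ under it is $v_t(z)$, where $v_0=-\nabla V$. By the Gaussian log-Sobolev inequality, its divergence from $\Nor(z+\eta v_t(z),\eta I)$ is at most
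\[
\tfrac\eta2\,\E\big[|v_{t-\eta}(Y_{t-\eta})-v_t(z)|^2\,\big|\,Y_t=z\big]\le4\eta^2d .
\]
By the chain rule and Pinsker's inequality, $\mathbb P$ is within $\omega$ of the corresponding law $\mathbb P'$ for the exact descent.

Define $\mathbb Q'$ by switching to the drift $v_t(\hat y_t)$ as soon as $|b_t-v_t(\hat y_t)|>2w/\sqrt t$. Then $\TV(\mathbb Q,\mathbb Q')\le p$. The drift errors $\delta_t$ of the switched descent satisfy $\sum_t\eta|\delta_t|^2\le Cw^2L$ on every path. Under either of $\mathbb P'$ and $\mathbb Q'$, the log-likelihood ratio between them has the form
\[
\sum_t\sqrt\eta\,\langle\delta_t,\xi_t\rangle\pm\tfrac12\sum_t\eta|\delta_t|^2
\]
with standard Gaussian innovations. Hence $\KL(\mathbb Q'\|\mathbb P')\le Cw^2L$. The log-ratio exceeds $\log2$ in modulus with probability at most $2e^{-c/(w^2L)}\le\omega$ under both laws. The claims follow.
\end{proof}

Let $e(t,y)=\E_{\nu_{t,y}}\min\{|f/\nu-1|,1\}$. As $t$ decreases, $e(t,Y_t)$ is a martingale, and its mean is at most $\varepsilon$ by A3.

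\begin{lemma}\label{lem:correct}
In the setting of Lemma~\ref{lem:descent}(ii), the law of the output of the correction is within $C(e(s,y)+p+\omega)$ of $\nu_{s,y}$ in total variation.
\end{lemma}

\begin{proof}
We may assume that $e(s,y)+p+\omega\le c$. Let $\Lambda=d\mathbb P/d\mathbb Q$. Dividing all weights by $(\nu*\varphi_s)(y)$ gives $\mathcal W=(f/\nu)(\hat y_0)\,\Lambda$. Since $\mathbb Q(\Lambda>4)\le\mathbb P(\Lambda>4)/4$, Lemma~\ref{lem:descent}(ii) bounds both of these probabilities by $C(p+\omega)$. The same argument applies to $\{\Lambda<1/4\}$.

Thus $\mathcal W\in[1/8,8]$ with $\mathbb Q$-probability at least $0.9$, and $64M\in[8,512]$ except with probability $\omega$. Given such an $M$, the subprobability law of an accepted proposal, multiplied by $64M$, is $\min\{f/\nu,64M/\Lambda\}\,\mathbb P$. On $\{1/4\le\Lambda\le4\}$ we have $64M/\Lambda\in[2,2048]$, so this density differs from one by at most $C\min\{|f/\nu-1|,1\}$. The complement contributes at most $C(p+\omega)$ in $L^1$. In particular, each proposal is accepted with probability at least $1/1024$, and $O(L)$ proposals suffice except with probability $\omega$. Normalising proves the lemma.
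\end{proof}

\subsection{Steps 1 and 2}

Fix a level $s$. Call a seed $x$ \emph{usable} if, for every $t$, $A_s^{x,t}$ has accuracy $200u$ with probability at least $0.9$. Good seeds are usable.

For fixed $x$, the exceptional events of Proposition~\ref{prop:decode} for one test and one decoded descent have total probability at most $2\omega^4$. Call a pair $(x,y)$ \emph{regular} if their conditional probability given $\zeta=(y-x)/\sqrt s$ is at most $\omega$, and $e(s,y)\le L^{-14}$. By Markov's inequality,
\begin{equation}\label{eq:reg}
\Pr\big((X,Y_s)\text{ is not regular}\big)\le\varepsilon_1:=2\varepsilon L^{14}.
\end{equation}

\begin{lemma}\label{lem:one}
Let $(x,y)$ be regular.
\begin{enumerate}
\item[(i)] Outside an event of probability $\omega$, a test with reference drifts of accuracy $u$ passes if $x$ is good and fails if $x$ is not usable.
\item[(ii)] If $x$ is usable, each refined drift has accuracy $u_0$ with probability at least $0.99$.
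\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Proposition~\ref{prop:decode}(ii).

For (ii), Proposition~\ref{prop:decode}(i) shows that all drifts of the decoded descent have accuracy $O(u)$, except with probability $\omega$. By Markov's inequality and Lemma~\ref{lem:descent}, the descent down to time $t$ has the following three properties with probability at least $0.998-o(1)$. Its position $\hat y_t$ is within $O(u\sqrt s)$ of the exact descent. It satisfies $e(t,\hat y_t)\le1000L^{-14}$. The drifts of its continuation have accuracy $O(u)$, as estimates of $v_r(\hat y_r)$, except with conditional probability $1000\omega$.

By Lemma~\ref{lem:correct}, the corrected samples are then within $L^{-13}$ of $\nu_{t,\hat y_t}$ in law. So $|\hat m-m_t(\hat y_t)|\le CL^{-13/2}\sqrt t$, except with probability $\omega_0$. The error of the refined drift is at most $CL^{-13/2}/\sqrt t+O(u\sqrt s)\le u_0/\sqrt t$.
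\end{proof}

Now fix a window $(t,y)$ with $s\le t\le2s$, and define
\[
q(t,y)=\Pr(X\text{ is bad}\mid Y_t=y),\qquad
\iota(t,y)=\Pr\big((X,Y_s)\text{ is not regular}\mid Y_t=y\big).
\]
Both are martingales along $(Y_t)$ as $t$ decreases to $s$.

Consider $k$ steps of the Gibbs sampler \eqref{eq:gibbs} from $x$. Call $x$ \emph{safe} for the window if $|x-m_t(y)|^2\le sd/\varepsilon$ and, with probability at least $1-\alpha/1000$, all the pairs $(X^{i-1},Y^i)$ and $(X^i,Y^i)$ are regular. Call $x$ \emph{open} if it is good and each $X^i$ is good with probability at least $\alpha$.

\begin{lemma}\label{lem:open}
$\nu_{t,y}(\text{not safe})\le2000k\,\iota(t,y)/\alpha+4\varepsilon$, and $\nu_{t,y}(\text{good but not open})\le2k\alpha\,q(t,y)$.
\end{lemma}

\begin{proof}
The first bound follows from stationarity, Markov's inequality and $\mathrm{Cov}\,\nu_{t,y}\preceq4sI$.

For the second, let $\mu=\nu_{t,y}$ and let $Q$ be the $i$-step kernel of $(X^i)$. It is a positive semidefinite self-adjoint contraction on $L^2(\mu)$. Let $\mathcal B$ be the set of bad seeds and let $\mathcal S=\{x\notin\mathcal B:Q(x,\mathcal B)>1-\alpha\}$. Cauchy--Schwarz for the form $\langle\cdot,Q\,\cdot\rangle$ gives
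\[
(1-\alpha)^2\mu(\mathcal S)^2\le\langle\mathbf 1_{\mathcal S},Q\mathbf 1_{\mathcal B}\rangle^2
\le\langle\mathbf 1_{\mathcal S},Q\mathbf 1_{\mathcal S}\rangle\langle\mathbf 1_{\mathcal B},Q\mathbf 1_{\mathcal B}\rangle
\le\alpha\,\mu(\mathcal S)\,\mu(\mathcal B).
\]
So $\mu(\mathcal S)\le2\alpha\mu(\mathcal B)$. Sum over $i\le k$.
\end{proof}

Let $(Y^i_\circ,X^i_\circ)$ be the exact chain started at $m_t(y)$. Say that a procedure \emph{represents} the window with constant $M$ if, except with probability $kn_1\omega^4\le\omega$, its first output is within $Mu_0\sqrt s$ of $X_\circ^{k-1}$ and its drifts estimate $a_r(Y^k_\circ,\xi^k)$ with accuracy $Mu_0$. These targets do not depend on a seed, which is why procedures built from different seeds can be combined by majority.

\begin{lemma}\label{lem:two}
Let $x$ be usable and safe. Except with probability $k\omega_0$, Step~2 either aborts or returns a procedure that represents the window with constant $5000$ and failure probability at most $k\omega^4$. If $x$ is also open, then on the same event it does not abort.
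\end{lemma}

\begin{proof}
Assume that all the estimates of the $p_i$ are within $\alpha/4$. We show by induction that, as long as $p_1,\dots,p_i\ge\alpha/4$, the $b^i_r$ all have accuracy $1200u_0$ for the exact chain, except with probability $\omega^4$.

When the drifts of steps $1,\dots,j$ have this accuracy,
\[
|\hat X^j-X^j|\le\tfrac12|\hat X^{j-1}-X^{j-1}|+2400u_0\sqrt s\le4800u_0\sqrt s .
\]
By \eqref{eq:lip}, the $b_r^j$ then also have accuracy $O(u_0)$ as estimates of $a_r(\hat Y^j,\xi^j)$. Suppose the claim holds for all $j<i$, and apply Lemma~\ref{lem:descent}(ii) conditionally at each step. The law of the simulated chain up to $\hat Y^i$ is then within $O(k(u_0\sqrt L+\omega))=o(\alpha)$ of that of the Gibbs sampler.

Since $x$ is safe, the following hold outside an event of probability $\alpha/1000+o(\alpha)$. All pairs are regular, and $|\hat Y^i-Y^i|=O(u_0\sqrt s)$. The reference drifts of the test have accuracy $O(u_0)\le u$, and the test behaves as in Lemma~\ref{lem:one}(i). This event and the outcome of the test are independent of $\xi^i$ and of the randomness of the refinement.

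If $G_r^i$ answers and these properties hold, then $\hat X^{i-1}$ is usable. By Lemma~\ref{lem:one}(ii) and \eqref{eq:lip}, the answer then has accuracy $2u_0$ for the exact chain with probability at least $0.99$. So a wrong answer has probability at most
\[
0.01p_i+\alpha/1000+o(\alpha)\le0.1p_i .
\]
Proposition~\ref{prop:decode}(i) completes the induction.

If there is no abort, all $p_i\ge\alpha/4$. Contraction gives $|X^{k-1}-X_\circ^{k-1}|\le(2/3)^{k-1}\sqrt{sd/\varepsilon}\le u_0\sqrt s$, which proves the first assertion. If $x$ is open, then $\hat X^{i-1}$ is good with probability at least $\alpha-o(\alpha)$. Lemma~\ref{lem:one}(i) then gives $p_i\ge3\alpha/4$ at every stage of the induction, so there is no abort.
\end{proof}

\subsection{Step 3 and the proof of Proposition~\ref{prop:mass}}\label{app:mass}

Call a window \emph{clean} if $\iota\le L^{-8}$, and \emph{live} if $q\le1-4k\alpha$. Consider the windows $(t,Y_t)$, $s\le t\le2s$, given $Y_{2s}=y$. Let $U(y)$ be the probability that one of them is not clean, and let $\Gamma(y)$ be the probability that all of them are live.

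\begin{lemma}\label{lem:three}
Let $x$ be good, and safe for $(2s,y)$, and run Step~3 with $y_{2s}=y$. The probability that it computes a drift that does not have accuracy $u/600$ is at most $U(y)+o(\alpha)$. If $x$ is also open, it computes all drifts with this accuracy with probability at least $\Gamma(y)-U(y)-o(\alpha)$.
\end{lemma}

\begin{proof}
We show that $\mathcal R$ represents the current window with constant $15000$ until there is an abort or a window that is not clean. By Lemma~\ref{lem:two}, this holds initially except with probability $k\omega_0$. Suppose that it holds at a clean window $(t,y_t)$.

Start the exact chain from an independent draw from $\nu_{t,y_t}$. Its state $X^{k-1}$ is within $k\omega$ of $\nu_{t,y_t}$ in law. By contraction, it is within $u_0\sqrt s$ of $X_\circ^{k-1}$ except with probability $4\varepsilon$. Thus, except with probability $O(\varepsilon)$, the first output of $\mathcal R$ can be coupled within distance $O(u_0\sqrt s)$ of a draw from $\nu_{t,y_t}$. This has two consequences.

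First, the robust mean gives $|b_t-v_t(y_t)|=O(u_0/\sqrt t)$, except with probability $\omega_0$.

Second, each pair $(\hat Y,\hat X)$ is within $o(\alpha)$ in law of $(Y_s,X)$ given $Y_t=y_t$. Indeed, a shift of size $O(\vartheta u_0\sqrt s)$ changes $\Nor(0,s\vartheta I)$ by $O(u_0)$ in total variation, and Lemma~\ref{lem:descent}(ii) applies to the last descent.

Let $t'=t-\eta$. We have $|\xi_t|^2\le e^{2L}$ except with probability $\omega_0$. A direct computation gives
\[
-t'\,\nabla_z\log\frac{\nu_{t,y_t}(z)}{\nu_{t',y_{t'}}(z)}
=\frac\eta t\big(m_t(y_t)-z\big)+\eta\big(b_t-v_t(y_t)\big)+\sqrt\eta\,\xi_t .
\]
The log-Sobolev inequality for the strongly log-concave law $\nu_{t',y_{t'}}$ then gives
\[
\KL(\nu_{t,y_t}\|\nu_{t',y_{t'}})=O(\eta e^{2L}/s_0)=O(e^{-4L}).
\]
So $\hat X$ is also within $o(\alpha)$ of $\nu_{t',y_{t'}}$ in law.

Suppose that the new window is clean. Except with probability $o(\alpha)$, the pair $(\hat X,\hat Y)$ is regular, the test behaves as in Lemma~\ref{lem:one}(i), and $\hat X$ is safe for the new window (Lemma~\ref{lem:open}). Hence a repetition returns a procedure that violates the conclusion of Lemma~\ref{lem:two} with probability $o(\alpha)$. If the new window is also live, its open seeds have mass at least $2k\alpha$ by Lemma~\ref{lem:open}. A repetition then returns a procedure with probability at least $2\alpha$.

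The repetitions are conditionally independent. By Hoeffding's inequality, except with probability $2e^{-c\alpha^2n_1}\le\omega_0$, fewer than $\alpha n_1/4$ of them return a faulty procedure, and there is no abort at a live window. If there is no abort, the majority procedure therefore represents the new window with constant $15000$. At $t=s$ we have $Y_\circ^k=y_s$, so the remaining drifts have accuracy $O(u_0)$, except with probability $\omega$.

The exceptional probabilities add up to $O(\omega)$. Continue the path with the drift $v_t(y_t)$ from the first abort, exceptional event or window that is not clean. By Lemma~\ref{lem:descent}, all drifts of the resulting path have accuracy $O(u_0)\le u/600$, and its law is within $o(\alpha)$ of that of $(Y_t)$ given $Y_{2s}=y$. Outside the exceptional events, Step~3 can compute a wrong drift only if this path meets a window that is not clean. If $x$ is open, it can abort only if the path meets a window that is not clean or not live. Both bounds follow.
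\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mass}]
The martingale $v_t(Y_t)=-\E[\nabla V(X)\mid Y_t]$ has second moment at most $\E|\nabla V(X)|^2\le d$. By Doob's inequality, its norm ever exceeds $u/\sqrt{s_0}$ with probability at most $ds_0/u^2\le\varepsilon$. The exact descent is within $\omega\le\varepsilon$ of $(Y_t)$ in law. Markov's inequality now gives $q_{s_0}\le200\varepsilon$.

Let $x$ be good at level $s$ and put $y=x+\sqrt{2s}\,\zeta$. Suppose that
\begin{align}
\Pr\nolimits_\zeta\big(x\text{ is open for }(2s,y)\text{ and }\Gamma(y)\ge4\alpha\big)&\ge1/2,\label{eq:c1}\\
\E_\zeta\big[\mathbf 1\{x\text{ is not safe for }(2s,y)\}+U(y)\big]&\le\alpha/100.\label{eq:c2}
\end{align}
By Lemma~\ref{lem:three}, each $G_t$ has accuracy $u/600$ with probability at least $\alpha$, and it gives a less accurate answer with probability at most $\alpha/100+o(\alpha)$. By Proposition~\ref{prop:decode}(i), $x$ is good at level $2s$.

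By \eqref{eq:reg}, Lemma~\ref{lem:open} and Doob's inequality for $\iota$, the left side of \eqref{eq:c2} has $\nu$-mean at most
\[
2000k\varepsilon_1/\alpha+4\varepsilon+L^8\varepsilon_1=O(\varepsilon L^{22}).
\]
So \eqref{eq:c2} fails on a set of mass $O(\varepsilon L^{25})$.

Let $\mathcal E$ be the event that one of the windows $(t,Y_t)$, $s\le t\le2s$, is not live. At the first such window, $X$ is bad with conditional probability above $1-4k\alpha$. Hence
\[
\Pr(\mathcal E)\le2q_s,\qquad\Pr(\mathcal E,\ X\text{ good})\le8k\alpha q_s .
\]
By the definition of $\Gamma$, we also have $\Pr(\Gamma(Y_{2s})<4\alpha)\le2\Pr(\mathcal E)\le4q_s$, and therefore
\[
\Pr\big(\mathcal E^c,\ \Gamma(Y_{2s})<4\alpha\big)\le16\alpha q_s .
\]
By Lemma~\ref{lem:open}, $X$ is good but not open for $(2s,Y_{2s})$ with probability at most $2k\alpha q_s$. Markov's inequality shows that the good seeds violating \eqref{eq:c1} have mass at most $Ck\alpha q_s=O(L^{-2})\,q_s$.
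\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

(i) There are at most $3L$ levels, so Proposition~\ref{prop:mass} gives $q_h=O(\varepsilon L^{26})$. Let $x$ be good and $(x,y)$ regular at level $h$. The drifts of the decoded descent then have accuracy $O(u)$ except with probability $\omega$. By Lemma~\ref{lem:correct}, the output of $\tilde P$ given $(x,y)$ is within $C(e(h,y)+\omega)$ of $\nu_{h,y}$ in law. Averaging over $(X,Y_h)$ bounds the error by
\[
q_h+\varepsilon_1+C(\varepsilon+\omega)\le\varepsilon L^{27}.
\]

Every noise space has dimension $e^{O(L)}$, so a localisation evaluates its map $e^{O(L)}$ times. Each of the $k$ stages of Step~2 multiplies the cost by $e^{O(L)}$, and so do Steps~1 and~3. One evaluation of $A_{2s}$ therefore uses $e^{O(L^2)}$ calls and evaluations of $A_s$. Over all levels the cost is $e^{O(L^3)}$.

(ii) We may assume that $\kappa\varepsilon\le1$, so that $\log\kappa\le L$. A2 implies $\mathrm{Cov}\,\nu\preceq\kappa I$, and $\kappa\ge1$ by A1 and the Cram\'er--Rao inequality. By data processing and the bound on the mutual information of a Gaussian channel,
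\[
\int\KL\big(P_h(x,\cdot)\|\nu\big)\,\nu(dx)\le I(X;Y_h)\le\frac{\kappa d}{2h}.
\]
Under A2, $\KL(\mu P_h\|\nu)\le(1+h/\kappa)^{-2}\KL(\mu\|\nu)$ for every $\mu$ (Chen et al.\ 2022, Theorem~3). By Pinsker's inequality, $\err(P_h^n)\le\varepsilon$ for some $n=O(\kappa L/h)=O(\kappa L^{14})$.

Let $P=\tilde P^n$, and couple its steps with those of the stationary $P_h$ chain until the first disagreement. By (i), a disagreement has probability at most $n\varepsilon L^{27}$. Thus $\err(P)\le\kappa\varepsilon L^{42}$, and the cost is $ne^{O(L^3)}=e^{O(L^3)}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $S$ be uniform on $[0,D]$ with probability $\varepsilon/4$, and otherwise equal to $0$ or $D$ with equal probabilities. For a unit vector $v$, let $\nu^v$ be the law of $Z+Sv$, where $Z\sim\Nor(0,I_d)$. Put
\[
E_v=\{x:v^\top x\ge D/2,\ |x|\le3\sqrt d\},\qquad
f^v(x)=\tfrac12\varphi_1(x)+\tfrac12\varphi_1(x-Dv)\mathbf 1_{E_v}(x).
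\]
We have $\Pr(Z+Dv\notin E_v)\le e^{-D^2/8}+e^{-d/2}\le\varepsilon$. Hence $\|f^v-\nu^v\|_1\le\varepsilon$ and $\nu^v(E_v)\ge0.43$.

Let $\rho$ be the density of $Z_1+S$. Then $(\log\rho)''(z)=\Var(S\mid z)-1$. On $[0,D]$ we have $\rho\ge\varepsilon/(12D)$, and $\E[e^{(S-z)^2/2}\mid z]=1/(\sqrt{2\pi}\,\rho(z))$. Jensen's inequality gives $\E[(S-z)^2\mid z]\le C\log(D/\varepsilon)$ on this interval. For $z<0$, the monotone likelihood ratio property gives $\E[S^2\mid z]\le\E[S^2\mid0]$, and the case $z>D$ is symmetric. So A1 holds with $\beta\le C\log(D/\varepsilon)$.

Let $\bar\rho(z)=\int_z^\infty\rho$. By the criterion of Bobkov and G\"otze (1999), the log-Sobolev constant of the symmetric density $\rho$ is at most
\[
C\sup_{z>D/2}\ \bar\rho(z)\log\frac1{\bar\rho(z)}\int_{D/2}^z\frac{dr}{\rho(r)} .
\]
The integral over $[D/2,D]$ is at most $6D^2/\varepsilon$. For $z>D$, $\rho(z)$ is at least a third of the standard normal density at $z-D$, and $\bar\rho(z)\le\Pr(Z_1>z-D)$. The rest of the integral therefore contributes at most $C$. By tensorisation, A2 holds with $\kappa\le CD^2\log(D/\varepsilon)/\varepsilon$.

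Choose $v$ uniformly and condition on $S=0$, which has probability at least $0.48$. The start is then independent of $v$. When the algorithm is run on $\tfrac12\varphi_1$, its queries and its output are also independent of $v$. The spherical cap bound $\Pr(v_1\ge a)\le e^{-da^2/2}$ shows that each of them lies in $E_v$ with probability at most $e^{-D^2/72}$. So with probability at least $0.9$ none of them does, and the run on $f^v$ is then identical. The error averaged over $v$ is at least $0.48\,(0.43-0.1)>1/8$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrieu, C., Lee, A., Power, S., Wang, A.Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.} 34.
\item Applegate, D., Kannan, R. (1991). Sampling and integration of near log-concave functions. \emph{STOC}.
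\item Belloni, A., Liang, T., Narayanan, H., Rakhlin, A. (2015). Escaping the local minima via simulated annealing: optimization of approximately convex functions. \emph{COLT}.
\item Blum, M., Luby, M., Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. \emph{J. Comput. Syst. Sci.} 47.
\item Bobkov, S.G., G\"otze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163.
\item Cao, D.Y., Chen, A.Y., Sridharan, K., Wu, Y. (2026). On the robustness of Langevin dynamics to score function error. arXiv:2603.11319.
\item Chen, F., Chewi, S., Daskalakis, C., Rakhlin, A. (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
\item Chen, S., Chewi, S., Li, J., Li, Y., Salim, A., Zhang, A.R. (2023). Sampling is as easy as learning the score. \emph{ICLR}.
\item Chen, Y., Chewi, S., Salim, A., Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. \emph{COLT}.
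\item Constantine, P.G., Dow, E., Wang, Q. (2014). Active subspace methods in theory and practice. \emph{SIAM J. Sci. Comput.} 36.
\item Cui, T., Martin, J., Marzouk, Y.M., Solonen, A., Spantini, A. (2014). Likelihood-informed dimension reduction for nonlinear inverse problems. \emph{Inverse Problems} 30.
\item Diakonikolas, I., Kamath, G., Kane, D.M., Li, J., Moitra, A., Stewart, A. (2017). Being robust (in high dimensions) can be practical. \emph{ICML}; arXiv:1703.00893.
\item Etesami, O., Mahloujifar, S., Mahmoody, M. (2020). Computational concentration of measure: optimal bounds, reductions, and more. \emph{SODA}; arXiv:1907.05401.
\item Guo, W., Yuan, B., He, Y., Liang, J., Tao, M., Chen, Y. (2026). Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.
\item He, Y., Zhang, C. (2025). On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200.
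\item Holley, R., Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.} 46.
\item Huang, X., Zou, D., Dong, H., Ma, Y.-A., Zhang, T. (2024). Faster sampling without isoperimetry via diffusion-based Monte Carlo. \emph{COLT}.
\item Jha, M., Raskhodnikova, S. (2013). Testing and reconstruction of Lipschitz functions with applications to data privacy. \emph{SIAM J. Comput.} 42.
\item Lange, J., Linder, E., Raskhodnikova, S., Vasilyan, A. (2023). Local Lipschitz filters for bounded-range functions with applications to arbitrary real-valued functions. arXiv:2308.14716.
\item Lange, J., Marcussen, C., Vasilyan, A. (2026). Geometrically constrained learning II: agnostic proper learning of Lipschitz functions. arXiv:2611.27700.
\item Lee, Y.T., Shen, R., Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}; arXiv:2010.03106.
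\item OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.
\item Plech\'a\v c, P., Simpson, G. (2020). Sampling from rough energy landscapes. \emph{Commun. Math. Sci.} 18; arXiv:1903.09998.
\item Stuart, A.M. (2010). Inverse problems: a Bayesian perspective. \emph{Acta Numer.} 19.
\item von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}. Princeton University Press.
\item Wang, H., Jiang, J., Liu, J., Li, J. (2026). Gradient-free MCMC exploiting low-dimensional Gaussian and non-Gaussian posterior structure. arXiv:2611.31792.
\end{list}

\end{document}
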